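# Trading hurdles for budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-**Hurdle** problem asks for a set of edges that every path between terminals crosses at least $k$ times. With two terminals and $q$ budgets, the decomposition method of Burch et al. keeps all $k$ hurdles and exceeds the budgets by factors $\gamma_i$ with $\sum_i 1/\gamma_i=1$. We ask how much of this excess can be removed by giving up $r$ hurdles. Our method rounds a decomposition as a whole instead of selecting one of its members. For rational factors $\gamma_i\ge1$ and $\sigma=\sum_i1/\gamma_i$, we prove the following.

1. With two terminals, giving up $r$ hurdles suffices whenever $\sigma\le r+1$. The algorithm is polynomial for each fixed $r$, with any number of budgets. For all fixed parameters with $\sigma>r+1$ the task is $\mathcal{NP}$-hard, assuming either the Small-Set Expansion Hypothesis or a lemma from recent preprints on sparsest cut.

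2. With arbitrarily many terminals in an undirected graph, one more hurdle suffices. This extra hurdle is unnecessary if at least seven of the $\gamma_i$ equal $1$. Thus, for each fixed $q\ge7$, all $q$ budgets can be met in polynomial time at a loss of $q-1$ hurdles, however many terminals there are. Under either assumption above, a loss of $q-2$ is $\mathcal{NP}$-hard to achieve.

## 1 Introduction

A standard route to multicriteria approximation is to solve a linear relaxation, write its solution as a mixture of integral solutions, and return one of them. Burch, Krumke, Marathe, Phillips and Sundberg [BKM+98] developed this route as *solution decomposition* and applied it to the $k$-**Hurdle** problem. With $q$ criteria, their guarantee exceeds each budget by a factor of $q$, whatever the value of $k$. Yet a planner who asks for fifty layers of security may well prefer forty-eight layers within three budgets to fifty layers at three times the price. We study the exchange rate between hurdles and budgets.

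Let $G=(V,E)$ be a graph on $n$ vertices. Edge $e$ has room for $\kappa_e$ hurdles, where $\kappa_e$ is an integer; the basic problem has $\kappa_e=1$. We are given nonnegative integer cost vectors $c_1,\dots,c_q$ and budgets $B_1,\dots,B_q$. Writing $d_z$ for distance under edge lengths $z$, we seek a *placement* $z$ as follows.

$$
(\mathcal H)\quad\text{find } z\in\mathbb Z^E\quad\text{where}\quad
\begin{cases}
d_z(s,t)\ge k & \text{for each terminal pair }(s,t)\\
c_i\cdot z\le B_i & 1\le i\le q\\
0\le z_e\le\kappa_e & e\in E
\end{cases}
$$

Dropping integrality gives a linear program, which has polynomial size when distances are expressed by vertex potentials. We call its rational solutions *fractional placements*.

Fix rational factors $\gamma_i\ge1$ and an integer $r\ge0$. A *$(\gamma;r)$-approximation algorithm* takes a feasible instance and returns an integral placement that respects the capacities, has $c_i\cdot z\le\gamma_iB_i$ for all $i$, and gives every terminal pair at least $k-r$ hurdles. We write

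$$\sigma=\sum_{i=1}^q 1/\gamma_i .$$

We assume $B_i>0$. Since costs are integers, a zero budget can be replaced by $1/(2\gamma_i)$.

### 1.1 Method overview

We first decompose a fractional placement into nested cuts around each source. We then round the coefficients of these cuts, and finally add up the cuts with their new coefficients. The difficulty lies in the capacities. An edge belongs to a consecutive run of cuts, and rounding must not overload any such run.

The rounding step concerns the following data. A set of $N$ indices is partitioned into nonempty ordered lists $C_1,\dots,C_p$, called *chains*. We are given nonnegative rational vectors $y,w_1,\dots,w_q$ on the indices, and rationals $\tau_i\in(0,1]$ with $w_i\cdot y\le\tau_i$. In the applications $\tau_i=1/\gamma_i$, so here too we put $\sigma=\sum_i\tau_i$. For a set $X$ of indices, $y(X)$ denotes $\sum_{j\in X}y_j$.

A *rounding* is a nonnegative integer vector $x$ such that

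$$
x(I)\le\lceil y(I)\rceil\ \text{ for every interval } I\text{ of a chain},\qquad w_i\cdot x\le1\ \text{ for all } i.
$$

The *lag* $\lambda_a$ of chain $C_a$ is the maximum of $y(P)-x(P)$ over its prefixes $P$, including the empty one. Lag measures the number of hurdles lost.

We round one binary digit at a time. In each round the chains are laid out in a single row, and Schrijver's theorem on Kneser graphs selects the digits to round up. With many terminals the layout matters: the chain that currently lags most is laid out in the direction opposite to all the others.

### 1.2 Applications

The $k$-**Hurdle** problem has a single terminal pair $(s,t)$, and the graph may be directed. We obtain a $(\gamma;r)$-approximation whenever $\sigma\le r+1$ (Theorem 5). For example, giving up one hurdle reduces a uniform excess of $q\ge2$ to $q/2$. Giving up $q-1$ hurdles removes the excess altogether. Under either of two assumptions stated in Section 3.3, the condition $\sigma\le r+1$ is exactly the boundary of polynomial-time solvability for fixed parameters, unless $\mathcal P=\mathcal{NP}$ (Theorem 8).

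In $k$-**Hurdle Multiway Cut**, the graph is undirected and all pairs among the terminals $t_1,\dots,t_p$ must be separated. For $\sigma\le r+1$ we lose $r+1$ hurdles in general, and only $r$ if at least seven budgets are to be met exactly (Theorem 6). Some such condition is needed. With one exact budget, losing no hurdle would solve **Multiway Cut**, which is $\mathcal{NP}$-hard [DJP+94].

### 1.3 Comparison to related work

The continuous problem with one budget goes back to Fulkerson and Harding [FH77]. Theorems 5 and 7 of [BKM+98] give the two-terminal case $r=0$. Dean, Griffis, Parekh and Whitley [DGPW11] found a multiway solution with $k-1$ hurdles that costs no more than the best solution with $k$. This is the closest predecessor of our question, and it is the case $q=\gamma_1=1$ of Theorem 6. We know of no earlier bound on the number of hurdles that must be lost under several budgets.

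For $k=1$, Chestnut and Zenklusen [CZ17] relate budgeted cuts to **Densest Subgraph** with a size constraint. Strict budgets with a small additive loss have been studied for matroids and matchings [GRSZ14]. Necklace splitting has recently been applied to colour-balanced matchings [HST26]. A new preprint [AF26] connects hard constraints in scheduling and matching with fair independent sets. We have not compared its statements with ours, and it may overlap with the single-chain case of Theorem 2.

Several of our tools are borrowed.

- Rounding digit by digit is classical in discrepancy theory [LSV86].
- Lemma 1 is the weighted form of an argument in [AAB+17] and [Hav23, Lemma 2.9].
- Alon, Drewnowski and Łuczak [ADL09] iterate Schrijver's theorem to treat stable Kneser hypergraphs. Our padding step follows a device of Alon, Frankl and Lovász [AFL86]. The existence statement for a single chain is essentially a consequence of these two papers.
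- The block splitting in Appendix A follows Alon and Graur [AG21], and the graph power in Appendix B follows Bonnet [Bon26].

Our contributions are the algorithm for hurdles, the adaptive layout that handles many terminals, and the matching hardness reduction for every $r$.

Section 2 proves the rounding theorems. Section 3 applies them to hurdles and gives the lower bounds. Two proofs are deferred to the appendices.

## 2 Multicriteria rounding of chains

Our one topological input is Schrijver's theorem [Sch78]. Let $h\ge1$ and $M\ge2h$. Form the graph whose vertices are the $h$-subsets of an $M$-cycle with no two consecutive elements, and join two subsets when they are disjoint. The theorem says that this graph has chromatic number $M-2h+2$.

**Lemma 1** *Let $M\ge q+1$ with $M-q$ odd, and let each of $M$ beads in a row carry $q$ nonnegative weights. Some set $S$ of $(M-q+1)/2$ beads, no two consecutive, carries at most half of each total weight. It can be found by examining at most $M^q$ sets.*

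**Proof.** Put $h=(M-q+1)/2$. If no such set exists, colour each vertex of Schrijver's graph by a weight of which it carries more than half. Disjoint sets get different colours. This is a proper $q$-colouring of a graph with chromatic number $q+1$, a contradiction. The number of $h$-subsets of the row with no two consecutive beads is $\binom{M-h+1}{h}=\binom{M-h+1}{q}\le M^q$. ■

### 2.1 The basic bound

**Theorem 2** *We can find a rounding such that every nonempty set $T$ of chains satisfies*

$$\sum_{a\in T}\lambda_a<\sigma-1+|T| .$$

*The running time is $(N+\sigma)^{O(\sigma+1)}$ times a polynomial in the input length.*

**Proof.** *Merging.* While two criteria have $\tau_i+\tau_j\le1$, replace them by one criterion with weights $w_i+w_j$ and bound $\tau_i+\tau_j$. This preserves $\sigma$, and a rounding for the new data is a rounding for the old. At the end any two bounds sum to more than $1$, so $q=1$ or $q<2\sigma$. From now on $q$ denotes the reduced number of criteria.

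*Padding.* Let $D$ be a common denominator of all weights, and put $H=1+1/D$. For each $i$ with $\tau_i<1$, add an index outside the chains, called a *pad*. Its $y$-value is $1-\tau_i$, its $i$th weight is $H$, and its other weights are zero. Let $Q$ be the set of pads. The extended vectors satisfy

$$y(Q)=q-\sigma,\qquad w_i\cdot y\le\tau_i+(1-\tau_i)H=H-\tau_i/D .$$

*Scaling.* Choose $L\ge0$ with $2^{-L}\|w_i\|_1<\tau_i/D$ for all $i$. A value polynomial in the input length suffices. Define an integer vector $m\ge0$ by

$$m(P)=\lceil2^Ly(P)\rceil$$

for each prefix $P$ of a chain, and by $m_j=\lceil2^Ly_j\rceil$ for each pad $j$. Then $m_j<2^Ly_j+1$ for all $j$. Consequently,

$$2^{-L}\,w_i\cdot m<H,\qquad m(I)\le\lceil2^Ly(I)\rceil\ \text{ for each interval } I\text{ of a chain}. \tag{1}$$

*One round.* We now halve $m$ a total of $L$ times. In each round, call an index a *bead* if its entry in $m$ is odd, and write $X^*$ for the set of beads in $X$. Choose any chain as the *leader*. Form a row from the following, in this order:

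1. the beads of $Q$;
2. the beads of the leader, in their own order;
3. some filler beads of weight zero;
4. one block for each other chain, consisting of its beads in reverse order, preceded by one filler if needed to make the block's length even.

In item 3, use the fewest fillers for which the total length $M$ satisfies Lemma 1. Then $M=O(N+q)$. Take $S$ from the lemma and put

$$m'_j=\begin{cases}\lfloor m_j/2\rfloor+1 & j\in S\\ \lfloor m_j/2\rfloor & j\notin S.\end{cases}$$

The fillers are then discarded.

For a set $J$ of positions in the row, let $g(J)=|J|-2|S\cap J|$. The function $g$ is additive, and its value on the whole row is $q-1$. Since $S$ has no consecutive beads, $g\ge-1$ on every interval of the row, and $g\ge0$ on every interval of even length. For each set $X$ of indices,

$$m'(X)=\tfrac12\bigl(m(X)-g(X^*)\bigr). \tag{2}$$

*Feasibility.* If $I$ is an interval of a chain, then $I^*$ is an interval of the row, so (2) gives $m'(I)\le\lceil m(I)/2\rceil$. Also $w_i\cdot m'\le\frac12w_i\cdot m$, because $S$ carries at most half the weight of the beads.

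Let $x$ be the vector after $L$ rounds. By (1), we have $x(I)\le\lceil y(I)\rceil$ and $w_i\cdot x<H$. The second inequality forces $x$ to vanish on the pads. It also gives $w_i\cdot x\le1$, since $w_i\cdot x$ is a multiple of $1/D$. So $x$ is a rounding.

*Lag.* Consider one round. Choose a prefix $P_a$ for each $a\in T$, and let $T'$ be $T$ without the leader. We claim that

$$g(Q^*)+\sum_{a\in T}g(P_a^*)\le q-1+\max\{1,|T'|\}. \tag{3}$$

The beads of $Q$, together with those of the leader's prefix if the leader is in $T$, form an initial segment of the row. For $a\in T'$, the set $P_a^*$ is a final segment of its block.

If $T'$ is empty, the rest of the row is one interval. Otherwise the rest consists of $|T'|$ possibly empty intervals, one before each $P_a^*$ with $a\in T'$, followed by a tail. The tail is a union of whole blocks, so it has even length. In both cases the rest has $g\ge-\max\{1,|T'|\}$, which proves (3).

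When $\ell$ rounds remain, define

$$\delta_0=2^\ell y(Q)-m(Q),\qquad \delta_a=\max_{P\text{ a prefix of }C_a}\bigl(2^\ell y(P)-m(P)\bigr),$$

and put $\Delta(T)=\delta_0+\sum_{a\in T}\delta_a$. By (2) and (3), its value after the next round satisfies

$$\Delta'(T)\le\tfrac12\bigl(\Delta(T)+q-1+\max\{1,|T'|\}\bigr). \tag{4}$$

Initially $\delta_0\le0$ and every $\delta_a=0$. By induction, at all times,

$$\Delta(T)<q-1+|T|. \tag{5}$$

At the end $\delta_0=y(Q)=q-\sigma$ and $\delta_a=\lambda_a$, so (5) is the required bound. The running time is that of $L$ applications of Lemma 1. ■

**A view on the line:** For one chain, lay intervals of lengths $y_1,y_2,\dots$ end to end. Choose points at mutual distance at least $1$, and let $x_j$ count the points in the $j$th interval. Any such choice satisfies $x(I)\le\lceil y(I)\rceil$. The decomposition of [BKM+98] uses the evenly spaced sets $\theta+\mathbb Z$. Occasionally leaving a longer gap changes the offset $\theta$, and with it the costs incurred further along. Theorem 2 says that the points need never fall as much as $\sigma$ behind.

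### 2.2 Many chains

A path between two terminals meets two chains, and Theorem 2 bounds their combined lag by $\sigma+1$. By (4), the extra unit arises only for pairs that do not contain the leader. We remove it by choosing the leader so that these pairs have a unit to spare.

**Theorem 3** *Suppose at least seven of the $\tau_i$ equal $1$. Within the time bound of Theorem 2, we can find a rounding with $\lambda_a+\lambda_b<\sigma$ for all $a\ne b$.*

**Proof.** Run the same algorithm, in each round choosing as leader a chain with the largest $\delta_a$. A criterion with $\tau_i=1$ is never merged and has no pad. Hence $g(Q^*)\le|Q|\le q-7$ in every round. By (2) and induction,

$$\delta_0\le q-7. \tag{6}$$

We show that $\Delta(\{a,b\})<q$ throughout. This holds initially. If the pair contains the leader, then (4) preserves it.

Suppose instead that the leader is a third chain $c$. We claim that

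$$\Delta(\{a,b\})<q-1 .$$

If $\delta_a+\delta_b<6$, this follows from (6). Otherwise $\delta_c\ge3$, by the choice of leader. Applying (5) to the three chains then gives

$$\Delta(\{a,b\})=\Delta(\{a,b,c\})-\delta_c<(q+2)-3=q-1 .$$

Now (4) yields $\Delta'(\{a,b\})<\frac12\bigl((q-1)+(q+1)\bigr)=q$, completing the induction. At the end $\delta_0=q-\sigma$, so $\lambda_a+\lambda_b<\sigma$. ■

### 2.3 Many exact budgets

The exponent in Theorem 2 grows with the number of exact budgets. For one chain we can avoid this at the price of a logarithmic factor in the loss.

**Theorem 4** *For one chain and arbitrary $q$, we can find in polynomial time a rounding such that every prefix $P$ satisfies*

$$x(P)\ge\lfloor y(P)\rfloor-(q-1)\lceil\log_2(N+1)\rceil .$$

The proof is in Appendix A.

## 3 Applications

### 3.1 The $k$-hurdle problem

Since lag controls all prefixes, one placement protects all destinations at once.

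**Theorem 5** *Let $G$ be directed or undirected, and let $\tilde z$ be a fractional placement. In time $(n+\sigma)^{O(\sigma+1)}$ times a polynomial, we can find an integral $z$ with $0\le z\le\lceil\tilde z\rceil$ and $c_i\cdot z\le\gamma_iB_i$ for all $i$, such that*

$$d_z(s,v)>d_{\tilde z}(s,v)-\sigma$$

*for every vertex $v$ reachable from $s$. In particular, if $\sigma\le r+1$, the $k$-hurdle problem has a $(\gamma;r)$-approximation algorithm that is polynomial for fixed $r$.*

**Proof.** Discard the unreachable vertices. Put $f(v)=d_{\tilde z}(s,v)$, and let $0=\rho_0<\dots<\rho_N$ be the distinct values of $f$. For $1\le j\le N$, let $F_j$ be the set of edges leaving $\{v:f(v)<\rho_j\}$. Form one chain with

$$y_j=\rho_j-\rho_{j-1},\qquad w_{ij}=\frac{c_i(F_j)}{\gamma_iB_i},\qquad\tau_i=1/\gamma_i .$$

For an edge $e=(u,v)$, the set $I_e=\{j:e\in F_j\}$ is an interval. If it is nonempty, then $y(I_e)=|f(v)-f(u)|\le\tilde z_e$. Hence $w_i\cdot y\le\tau_i$.

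Take $x$ from Theorem 2 and put $z_e=x(I_e)$. Then $z_e\le\lceil\tilde z_e\rceil\le\kappa_e$, and

$$c_i\cdot z=\gamma_iB_i\,(w_i\cdot x)\le\gamma_iB_i .$$

A path from $s$ to $v$ meets every cut in the prefix $P=\{j:\rho_j\le f(v)\}$. It therefore carries at least $x(P)\ge f(v)-\lambda_1>f(v)-\sigma$ hurdles. For $v=t$ and $\sigma\le r+1$, this integer is at least $k-r$. ■

We can also use Theorem 4 in this proof, with all $\gamma_i=1$. This meets any number of budgets exactly, in polynomial time, with at least $k-(q-1)\lceil\log_2n\rceil$ hurdles.

### 3.2 Multiway cuts

**Theorem 6** *Consider $k$-hurdle multiway cut in an undirected graph with any number of terminals, and let $\sigma\le r+1$. There is a $(\gamma;r+1)$-approximation algorithm. If at least seven of the $\gamma_i$ equal $1$, there is a $(\gamma;r)$-approximation algorithm. Both are polynomial for fixed $r$, and both need only that the relaxation is feasible.*

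**Proof.** Assume $k\ge1$, and let $\tilde z$ be a fractional placement. For each terminal $t_a$, put

$$f_a(v)=\min\{d_{\tilde z}(t_a,v),\,k/2\},\qquad U_a=\{v:f_a(v)<k/2\}.$$

The balls $U_a$ are disjoint. Build a chain $C_a$ from $f_a$ as in the proof of Theorem 5. It has at most $|U_a|$ cuts and total $y$-value $k/2$. Let $I_e^a$ be the interval of its cuts that contain the edge $e$.

The interval $I_e^a$ is empty unless $e$ has an end in $U_a$, and always $y(I_e^a)\le\tilde z_e$. If $e$ joins $u\in U_a$ to $v\in U_b$ with $a\ne b$, then

$$y(I_e^a)+y(I_e^b)=k-f_a(u)-f_b(v)\le\tilde z_e, \tag{7}$$

because $d_{\tilde z}(t_a,t_b)\ge k$. Thus $\sum_ay(I_e^a)\le\tilde z_e$ for every edge, and $w_i\cdot y\le1/\gamma_i$.

Take a rounding $x$ from Theorem 2 or Theorem 3, and put

$$z_e=\min\Bigl\{\lceil\tilde z_e\rceil,\ \sum_ax(I_e^a)\Bigr\}.$$

This placement respects the capacities and has $c_i\cdot z\le\gamma_iB_i$. Moreover, $z_e\ge x(I_e^a)$ for each single $a$, since $x(I_e^a)\le\lceil\tilde z_e\rceil$.

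We claim that each simple path from $t_a$ to $t_b$ carries at least $k-\lambda_a-\lambda_b$ hurdles. Let $e$ be the edge on which it first leaves $U_a$, and $e'$ the edge on which it last enters $U_b$.

If $e\ne e'$, the part of the path up to and including $e$ is edge-disjoint from the part starting with $e'$. These parts meet all cuts of $C_a$ and of $C_b$, respectively. Together they carry at least

$$x(C_a)+x(C_b)\ge k-\lambda_a-\lambda_b$$

hurdles. The same count is valid if $e=e'$ and $z_e=x(I_e^a)+x(I_e^b)$.

In the remaining case $e=e'=(u,v)$ with $u\in U_a$ and $v\in U_b$, and $z_e=\lceil\tilde z_e\rceil$. The part before $e$ carries at least $f_a(u)-\lambda_a$ hurdles, and the part after it at least $f_b(v)-\lambda_b$. Adding $z_e$ and using (7) proves the claim.

Theorem 2 gives $\lambda_a+\lambda_b<r+2$, and Theorem 3 gives $\lambda_a+\lambda_b<r+1$. Since the number of hurdles is an integer, both statements follow. ■

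### 3.3 Lower bounds

Suppose $\sigma>r+1$, and put

$$\pi_i=\frac{r+1}{\sigma\gamma_i},\qquad\text{so that}\qquad\sum_i\pi_i=r+1\quad\text{and}\quad\gamma_i\pi_i<1 .$$

Take a path of $q$ edges, where edge $i$ costs $1$ in criterion $i$ and nothing in the others. With budgets $B_i=\pi_i$, the relaxation buys $r+1$ hurdles, while the enlarged budgets $\gamma_iB_i$ cannot buy one. So no rounding of this relaxation improves on the condition $\sigma\le r+1$.

To extend this limit to all efficient algorithms, we use either of the following.

**(A1)** The Small-Set Expansion Hypothesis [RS10].

**(A2)** For each fixed integer $h\ge1$, there is a polynomial reduction from 3SAT to graphs with nonnegative rational edge weights, with the following properties. A satisfiable formula gives a graph having a cut of weight at most $1$ with at least a $1/40000$ fraction of the vertices on each side. An unsatisfiable formula gives a graph in which every set containing an $\alpha$ fraction of the vertices has cut weight at least $h\alpha(1-\alpha)$.

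Statement (A2) is contained in Lemma 3 of [Bon26], where it is derived from the sparsest cut reduction of [OAI26]. We list it as an assumption because both sources are preprints that we have not verified.

**Lemma 7** *Assume (A1) or (A2), and fix $0<\eta<1/2$ and $R>0$. Given a graph with nonnegative edge weights $\omega$ and a positive probability measure $\mu$ on its vertices, it is $\mathcal{NP}$-hard to distinguish the following cases.*

- *Yes: the vertices can be partitioned into parts of measure at most $\eta$, with total edge weight at most $1$ between different parts.*
- *No: every set $X$ with $\eta\le\mu(X)\le1-\eta$ has cut weight at least $R$.*

Appendix B derives this from the cited results.

**Theorem 8** *Assume (A1) or (A2). Fix $q$, rational factors $\gamma_i\ge1$, and integers $k>r\ge0$ with $\sigma>r+1$. For undirected graphs with two terminals and unit capacities, it is $\mathcal{NP}$-hard to distinguish the following cases.*

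- *Some placement gives $k$ hurdles within the budgets $B_i$.*
- *No placement gives $k-r$ hurdles within the budgets $\gamma_iB_i$.*

**Proof.** It suffices to treat $k=r+1$. For larger $k$, append a path of $k-r-1$ free edges at $t$ and move $t$ to its far end.

Choose a rational $\eta>0$ such that

$$\gamma_i(\pi_i+2\eta)<1-2\eta\quad\text{for all } i, \tag{8}$$

and put $R=q/\eta$. Given an instance of Lemma 7 on a vertex set $W$, create vertices $(v,i)$ for $v\in W$ and $0\le i\le q$. Identify all of level $0$ with $s$ and all of level $q$ with $t$. There are two kinds of edges.

- A *vertical* edge joins $(v,i-1)$ to $(v,i)$. It costs $\mu(v)$ in criterion $i$ and nothing in the others.
- For each input edge $uv$ and each $0<i<q$, a *horizontal* edge joins $(u,i)$ to $(v,i)$. It costs $\omega(uv)/R$ in every criterion.

Put $B_i=\pi_i+2\eta$. Scaling costs and budgets together makes them integral.

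In the Yes case, order the parts arbitrarily. For $v\in W$, let $\theta_v\in[0,1)$ be the total measure of the parts preceding the part of $v$. Define

$$\phi(v,i)=\lfloor\pi_1+\dots+\pi_i+\theta_v\rfloor .$$

Then $\phi(s)=0$ and $\phi(t)=r+1$, and $\phi$ changes by at most $1$ along each edge. Placing a hurdle wherever it changes gives $r+1$ hurdles on every path from $s$ to $t$.

The $i$th vertical edge of $v$ gets a hurdle exactly when $\theta_v$ lies in a certain arc of length $\pi_i$ in $\mathbb R/\mathbb Z$. The parts starting in this arc have total measure at most $\pi_i+\eta$. Horizontal hurdles lie only between different parts, so they cost at most $(q-1)/R<\eta$. All budgets are met.

In the No case, suppose a placement within the budgets $\gamma_iB_i$ puts a hurdle on every path from $s$ to $t$. Let $X_i$ be the set of $v$ for which $(v,i)$ cannot be reached from $s$ without crossing a hurdle. Then $X_0=\emptyset$ and $X_q=W$.

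For $0<i<q$, every horizontal edge leaving $X_i$ on level $i$ carries a hurdle. By (8), these edges cost less than $1$, so $X_i$ has cut weight less than $R$. Hence $\mu(X_i)<\eta$ or $\mu(X_i)>1-\eta$.

Take the first $i$ with $\mu(X_i)>1-\eta$. Every $v\in X_i\setminus X_{i-1}$ has a hurdle on its $i$th vertical edge. These hurdles cost more than $1-2\eta$ in criterion $i$, contradicting (8). ■

Adding isolated terminals extends Theorem 8 to any number of terminals. For exact budgets we have $\sigma=q$. So, under (A1) or (A2) and $\mathcal P\ne\mathcal{NP}$, the least loss achievable in polynomial time is exactly $q-1$ in two cases: for two terminals and each fixed $q$, and for arbitrarily many terminals and each fixed $q\ge7$.

Two questions remain. For multiway cuts with fewer than seven exact budgets, Theorems 6 and 8 differ by one hurdle. We also do not know whether a loss of $O(q)$ with exact budgets is achievable in polynomial time when $q$ is part of the input.

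## Appendix A: Rounding with many exact budgets

**Proof of Theorem 4.** Append an index of weight zero so that the total $y$-value is an integer $K$. Partition $[0,K)$ into consecutive half-open intervals $J_j$ of lengths $y_j$. A *layer* is an interval $[l,l+1)$ with $l$ an integer. It is *mixed* if it meets more than one $J_j$. At most $N$ layers are mixed.

A *block* is a run of consecutive layers. Giving it *offset* $\theta\in[0,1)$ selects the point $l+\theta$ in each of its layers, and a point in $J_j$ contributes $1$ to $x_j$. Only offsets equal to fractional parts of endpoints of the $J_j$ need be considered, since every other offset has the same effect as one of these. The contribution of a block at a given offset is computable by rounding interval endpoints, even when $K$ is large.

We maintain a set of blocks, each with a distribution on its offsets, such that the total expected $i$th weight is at most $w_i\cdot y$. Initially there is one block $[0,K)$ with a uniform offset. Blocks become *frozen* when their offsets are fixed.

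In each round, choose distributions for the unfrozen blocks to minimize the expected $q$th weight, subject to the bounds on the first $q-1$ weights. This linear program has one equation per unfrozen block and $q-1$ further constraints. In a basic optimal solution, therefore, at most $q-1$ blocks use more than one offset. Freeze all the others. Also freeze any block without a mixed layer, since its offset is irrelevant.

From each remaining block, delete its median mixed layer. The pieces on either side become blocks and inherit its distribution. No expected weight increases.

Each round deletes at most $q-1$ layers and at least halves the number of mixed layers in every unfrozen block. After $\lceil\log_2(N+1)\rceil$ rounds, all blocks can be frozen. The resulting $x$ has $w_i\cdot x\le w_i\cdot y\le1$.

Different blocks are separated by deleted layers, so the selected points are at mutual distance at least $1$. Hence $x(I)\le\lceil y(I)\rceil$ for each interval $I$. Finally, a prefix $P$ covers $\lfloor y(P)\rfloor$ whole layers, and each of them contributes a point unless it was deleted. ■

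## Appendix B: The partition gap

**Proof of Lemma 7.** First assume (A1). We use Theorem 3.5 in the full version of [RST12]. Let $\mu$ be the stationary measure of a weighted graph, and normalize the weights so that the cut weight of $X$ is $\mu(X)$ times its expansion. That theorem says that, for every positive integer $b$ and all $\epsilon,\zeta>0$, the following cases are hard to distinguish.

- There is a partition into $b$ sets of measure $1/b$, each with expansion at most $\epsilon+o(\epsilon)$.
- Every set $X$ has cut weight at least $\Pr[Z\ge\xi>Z']-\zeta$. Here $Z,Z'$ are standard Gaussians with correlation $1-\epsilon/2$, and $\Pr[Z\ge\xi]=\mu(X)$.

Fix $b\ge1/\eta$. For small $\epsilon$, the weight between parts in the first case is at most $\epsilon$.

In the second case, $\eta\le\mu(X)\le1-\eta$ keeps $\xi$ in a bounded range. The event $\xi\le Z\le\xi+\sqrt\epsilon$ then has probability $\Omega(\sqrt\epsilon)$, and given this event, $Z'<\xi$ with probability bounded away from zero. So the Gaussian probability is at least $\beta\sqrt\epsilon$, where $\beta>0$ depends only on $\eta$.

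Take $\zeta=\beta\sqrt\epsilon/2$ and divide all weights by $\epsilon$. The two bounds become $1$ and $\beta/(2\sqrt\epsilon)$, and the latter exceeds $R$ for small $\epsilon$.

Now assume (A2). Choose $d$ with $(1-1/40000)^d\le\eta$, and then an integer $h\ge dR/(\eta(1-\eta))$. Let $J$ be the graph from (A2), with $\nu$ vertices. Form its $d$th Cartesian power, with the uniform measure $\mu$. An edge that changes one coordinate along an edge of $J$ gets that edge's weight divided by $d\nu^{d-1}$.

If the formula is satisfiable, classify each tuple by the side of the balanced cut on which each coordinate lies. Every part has measure at most $\eta$. Each coordinate contributes at most $1/d$ to the weight between parts.

If the formula is unsatisfiable, fix a set $X$ of tuples. Apply (A2) to each copy of $J$ obtained by fixing all coordinates but one. Write $\operatorname{Var}_j$ for variance over coordinate $j$ with the others fixed. The cut weight of $X$ is then at least

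$$\frac hd\sum_{j=1}^d\mathrm E\bigl[\operatorname{Var}_j(\mathbf 1_X)\bigr]\ \ge\ \frac hd\operatorname{Var}(\mathbf 1_X)=\frac hd\,\mu(X)\bigl(1-\mu(X)\bigr),$$

by the Efron–Stein inequality. This is at least $R$ when $\eta\le\mu(X)\le1-\eta$. ■
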